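# One Giant Step Spans the Subspace but Need Not Fill It: Feature Learning and Hesse's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

One large gradient step on a Gaussian multi-index target makes the neurons of a two-layer network span a subspace of relevant directions. We ask whether they also *fill* it, so that the second layer can fit every function of those directions. First, we show that this is Hesse's problem on forms with vanishing Hessian. It follows that the one-step approximation conjecture of Dandi, Krzakala, Loureiro, Pesce and Stephan holds when at most four directions are learned, and fails for a quartic target with five. Second, for leap index at least two and smooth activations, we determine the limiting test error when width and sample size are non-integer powers of the dimension $d$. It is governed by the order to which polynomials vanish on an explicit cone. There are targets of degree $D$ whose directions are all learned and which still require width $d^{D-1}$, against $d^D$ for random features. Finally, we show that for these targets the obstruction survives any bounded number of further gradient steps.

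## 1 Introduction

The advantage of neural networks over kernel methods is usually explained in two stages. The first layer finds the few directions on which the labels depend, and the second layer then solves a low-dimensional regression problem. Much is known about the first stage, whose outcome is customarily summarized by a *learned subspace*. The second stage needs more than a subspace, because the neurons must be varied enough inside it to generate nonlinear functions.

We study this requirement in the setting of Dandi et al. (2024a). The input is $z\sim\mathcal N(0,I_d)$, and the label depends only on the projection $x=\Pi z$ onto a subspace $V^\star\cong\mathbb R^r$ of fixed dimension. The target and the network are

$$y=f^\star(z)=g(x),\qquad \hat f(z;W,a)=\frac1{\sqrt p}\sum_{i=1}^p a_i\,\sigma(\langle w_i,z\rangle).$$

Let $\ell$ be the leap index of $g$, the lowest degree in its Hermite expansion. Those authors prove that after one step on order $d^\ell$ samples, the vectors $\Pi w_i$ span an explicit subspace $U\subseteq V^\star$. Their Conjecture 9 asserts that a large constant width then suffices to approximate the best predictor depending only on $U$. Their Conjecture 11 proposes a lower bound on the error of wider networks, again in terms of $U$.

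Our aim is to find out where the neurons lie inside $U$, and what this costs the second layer.

## 2 Summary of main results

Let $P$ be the homogeneous polynomial given by the Hermite coefficient of $g$ of order $\ell$.

### 2.1 One gradient step

- Each $\Pi w_i$ lies within order $d^{-1/2}$ of the **gradient cone** $Z^\star=\{s\nabla P(u)\}$, whose linear span is $U$ (Theorem 1).
- This cone lies in a proper algebraic subset of $U$ exactly when the Hessian determinant of $P|_U$ vanishes identically. Hesse (1851) claimed that this cannot happen. Gordan and Noether (1876) showed that he was right in up to four variables and wrong from five on (Proposition 2).

### 2.2 Further gradient iterations

- A symmetry of the target that fixes a neuron after the first step continues to fix it, asymptotically, for any bounded number of steps. The neurons can therefore remain on a thin cone even though they interact (Theorem 3).

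### 2.3 From the cone to generalization

- At large constant width, the network fits exactly the closed span of the ridge polynomials with directions in $Z^\star$. This decides the one-step case of Conjecture 9, target by target (Theorem 4 and Corollary 5).
- When width and sample size are of order $d^\kappa$ with $k<\kappa<k+1$, ridge regression misses exactly the part of the target that vanishes to order $k+1$ on $Z^\star$ (Theorem 6).
- For the target $v^\top Xv'+\det X$, with $X$ a $D\times D$ matrix of inputs, one step learns every direction but saves only one factor of $d$ in width (Corollary 7). The reason is that the gradient of $v^\top Xv'$ in $X$ has rank one.

**Other related works —** The closest positive result is that of Damian et al. (2022), who fit polynomial targets after one step when the second Hermite coefficient has full rank on $V^\star$. In that case $\nabla P$ is an invertible linear map, so our obstruction is absent. Abbe et al. (2022, 2023) prove fitting guarantees for Boolean staircases and for particular Gaussian targets.

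Sharp analyses of the first steps concern the proportional regime and low-rank updates (Ba et al., 2022; Moniri et al., 2023; Cui et al., 2024; Dandi et al., 2024b; Lobo et al., 2026; Moniri and Hassani, 2026; Young et al., 2026). The polynomial staircase of random features (Ghorbani et al., 2021; Mei et al., 2022) corresponds to the cone $\{0\}$ in our formula. We borrow from those two papers the near-diagonality of high-degree Gram matrices.

The link between density of ridge functions and polynomials vanishing on their directions is classical (Lin and Pinkus, 1993), as is its higher-order algebraic counterpart (Emsalem and Iarrobino, 1995). Geometers study $Z^\star$ as the polar image of $P$ (Ciliberto et al., 2008). Preservation of symmetries by mean-field training is studied by Hajjar and Chizat (2022) and Maass and Fontbona (2024). We know of no earlier connection between Hesse's problem and feature learning.

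## 3 Statement of main theoretical results

### 3.1 Preliminaries

**Hermite forms —** A *form* is a real homogeneous polynomial on $\mathbb R^r$. Polynomials carry the inner product $\langle Q,R\rangle_F=(Q(\partial)R)(0)$. The map $H=e^{-\Delta/2}$ sends $\prod x_i^{j_i}$ to $\prod \mathrm{He}_{j_i}(x_i)$, and is an isometry onto a dense subspace of Gaussian $L^2$. Thus $g=\sum_j Hg_j$ for unique forms $g_j$ of degree $j$. We set $\ell=\min\{j:g_j\ne0\}$, $P=g_\ell$, and

$$Z^\star=\{s\nabla P(u):s\in\mathbb R,\ u\in\mathbb R^r\},\qquad U=\operatorname{span}Z^\star .$$

The space $U$ is the learned subspace $V_\ell^\star$ of Dandi et al. (2024a).

**Polynomials along a cone —** A *cone* is a nonempty subset of $\mathbb R^r$ stable under all real scalings.

**Definition.** For a cone $Z$ and an integer $k\ge0$, let

$$\mathcal S_{Z,k}=\operatorname{span}\{\langle m,x\rangle^j q(x):m\in Z,\ j\ge0,\ \deg q\le k\},\qquad \mathcal R_k(Z)=\inf_{\varphi\in\mathcal S_{Z,k}}\|g-\varphi\|_{L^2}^2 .$$

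Let $I_{k+1}(Z)$ be the set of polynomials whose partial derivatives of orders $0,\dots,k$ all vanish on $Z$.

As shown in Appendix B.1,

$$\mathcal R_k(Z)=\sum_j\big\|\operatorname{proj}_{I_{k+1}(Z)}g_j\big\|_F^2. \tag{1}$$

For $Z=U$, these are the quantities in the two conjectures. In particular, $\mathcal R_0(U)$ is the expected variance of $f^\star$ given the projection of $z$ on $U$.

**Notation —** Throughout, $\epsilon=d^{-1/2}$ and $d\to\infty$. We write $X=O_*(\omega)$ if $(\mathbb E\|X\|^q)^{1/q}\le C_q\,\omega$ for every $q\geq 1$, with $C_q$ independent of $d$, the width and the sample sizes.

### 3.2 Setting and assumptions

**Assumption 1 (Data).** The link $g$ is fixed, centered and polynomially bounded, with leap index $\ell\ge2$.

**Assumption 2 (Activation).** The function $\sigma$ is smooth, and it and each of its derivatives are polynomially bounded. For $\zeta\sim\mathcal N(0,1)$, we have $\mu_j:=\mathbb E\sigma^{(j)}(\zeta)\neq0$ for all $j\ge0$.

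The condition on the $\mu_j$ holds for all but countably many shifts of the sigmoid or softplus, since each $\mu_j$ is a nonzero analytic function of the shift. In the lower bounds it can be replaced by the condition that $\sigma$ is not a polynomial.

**Assumption 3 (Training).** We follow Dandi et al. (2024a). For $i\le p/2$, draw independently $w_i^0$ uniform on $\mathbb S^{d-1}$ and $b_i$ uniform on $[-1,1]$. The other neurons are the mirror pairs $(w_i^0,-b_i)$. Set $a_i^0=b_i/\sqrt p$, so that the initial output is zero.

1. *First layer.* Take $T$ gradient steps on $\frac1{2n}\sum_\nu(y^\nu-\hat f(z^\nu;W,a^0))^2$, each with a fresh batch of size $n\ge\alpha d^\ell$, where $\alpha>0$ is fixed. The first learning rate is $pd^{(\ell-1)/2}$, and later ones are $O(p)$.
2. *Second layer.* On $n_2$ fresh samples, let $\hat a_\lambda$ minimize $\frac1{2n_2}\sum_\nu(y^\nu-\hat f(z^\nu;W^T,a))^2+\lambda\|a\|^2$. For $\lambda=0$, take the minimizer of least norm.

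We write $\mathcal R(a)=\|f^\star-\hat f(\cdot\,;W^T,a)\|_{L^2}^2$. Unless stated otherwise, $T=1$.

### 3.3 Single gradient step

We first locate the neurons.

**Theorem 1.** With $\xi_i=\sqrt d\,\Pi w_i^0$,

$$\Pi w_i^1=\mu_\ell\, b_i\nabla P(\xi_i)+O_*(d^{-1/2}).$$

Whether the cone $Z^\star$ is as good as its span is a question of classical algebra.

**Proposition 2.** If $\det\nabla^2(P|_U)\not\equiv0$, then $\mathcal R_k(Z^\star)=\mathcal R_k(U)$ for every $k$. Otherwise, some nonzero form on $U$ vanishes on $Z^\star$. The first case always holds when $\ell=2$ or $\dim U\le4$. The second occurs for every pair $\ell\ge3$, $\dim U\ge5$.

**Example —** The cubic of Perazzo (1900) and its associated quadric are

$$P_0=x_1x_4^2+x_2x_4x_5+x_3x_5^2,\qquad q_0=x_1x_3-x_2^2. \tag{2}$$

The gradients of $P_0$ span $\mathbb R^5$. Their first three coordinates are $(x_4^2,x_4x_5,x_5^2)$, so they all lie on $\{q_0=0\}$.

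The proof of Theorem 5 of Dandi et al. (2024a) asserts in passing that $\nabla P(\xi)$ has full support in $U$. The example contradicts that assertion, but not the spanning conclusion of their theorem.

### 3.4 Several gradient steps

Let $\Gamma=\{R\in O(r):g\circ R=g\}$. Define the cone

$$\widehat Z=\bigcup_{m\in Z^\star}\{x\in\mathbb R^r:\ Rx=x\text{ for every }R\in\Gamma\text{ with }Rm=m\}.$$

**Theorem 3.** For fixed $T\geq 1$, there are random points $m_i\in\widehat Z$ with $m_i=O_*(1)$ such that

$$\Pi w_i^T=m_i+O_*(d^{-1/2}+p^{-1/2}).$$

A random initial neuron may be fixed by no nontrivial symmetry. The giant step can *create* such symmetries, since $\nabla P(\xi)$ may have a larger stabilizer than $\xi$.

### 3.5 From the gradient cone to generalization bounds

**Constant width —** Here only the polynomial equations of $Z^\star$ matter.

**Theorem 4.**

1. If $p=o(d)$, then for every constant $C$, $\ \inf_{\|a\|_\infty\le C}\mathcal R(a)\ge\mathcal R_0(Z^\star)-o_{\mathbb P}(1)$.
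2. For every $\delta>0$ there is $p_0$ such that, whenever $p\ge p_0$, some second layer with $\|a\|_\infty\le1$ satisfies $\mathbb E\mathcal R(a)\le\mathcal R_0(Z^\star)+\delta+o(1)$.

The one-step case of Conjecture 9 is part 2 with $\mathcal R_0(U)$ in place of $\mathcal R_0(Z^\star)$. We read it in expectation, because at fixed width the initialization does not concentrate.

**Corollary 5.** The one-step conjecture holds for $g$ if and only if $\mathcal R_0(Z^\star)=\mathcal R_0(U)$. It holds for all targets with leading form $P$ if and only if $\det\nabla^2(P|_U)\not\equiv0$.

It holds whenever $\ell=2$, or $\dim U\le4$, or $g$ is a polynomial of degree at most three. It fails for

$$g=x_1\mathrm{He}_2(x_4)+x_2x_4x_5+x_3\mathrm{He}_2(x_5)+x_4x_5\big(x_1x_3-\mathrm{He}_2(x_2)\big), \tag{3}$$

where $\mathcal R_0(U)=0$ and $\mathcal R_0(Z^\star)=3$.

Thus (3) is minimal both in degree and in number of variables. Any smooth compactly supported link with the same $g_0,\dots,g_4$ is also a counterexample. For $\ell=1$ the cone is the line $U$, and the proof of part 2 gives the conjecture once $\alpha$ is large.

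**Polynomial width —** A wide network can exploit the fluctuations of size $d^{-1/2}$ around the cone. Each factor of $d$ buys one derivative transverse to it.

**Theorem 6.** Let $k\ge0$ be an integer and $\kappa>0$.

1. If $n=\Theta(d^\ell)$ and $p=O(d^\kappa)$ with $\kappa<k+1$, then $\inf_{a\in\mathbb R^p}\mathcal R(a)\ge\mathcal R_k(Z^\star)-o_{\mathbb P}(1)$.
2. If $n=\Theta(d^\ell)$ and $\min(p,n_2)=O(d^\kappa)$ with $\kappa<k+1$, then $\inf_{\lambda\ge0}\mathcal R(\hat a_\lambda)\ge\mathcal R_k(Z^\star)-o_{\mathbb P}(1)$.
3. If $\min(p,n_2)=\Omega(d^\kappa)$ with $\kappa>k$, then $\mathbb E\mathcal R(\hat a_\lambda)\le\mathcal R_k(Z^\star)+o(1)$ for $\lambda=d^{-(k+2\kappa)/3}$.

In particular, if $n=\Theta(d^\ell)$ and $\min(p,n_2)=\Theta(d^\kappa)$ with $\kappa\notin\mathbb N$, then

$$\inf_{\lambda\geq 0}\mathcal R(\hat a_\lambda)\ \xrightarrow{\ \mathbb P\ }\ \mathcal R_{\lfloor\kappa\rfloor}(Z^\star).$$

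Since $Z^\star\subseteq U$, part 2 implies the bound of Conjecture 11 for this first layer. That bound is attained when the Hessian does not vanish. It can be far from the truth when the Hessian does vanish.

**Corollary 7.** Let $D\ge4$, let $x=(v,v',X)\in\mathbb R^D\times\mathbb R^D\times\mathbb R^{D\times D}$, and let

$$g=v^\top Xv'+\det X .$$

Then $U=V^\star$, and the following hold.

1. $\mathcal R_k(Z^\star)=D!$ for $k\le D-2$, and $\mathcal R_{D-1}(Z^\star)=0$.
2. For any fixed $T$ and $C$, if $p\to\infty$ and $p=o(d^{D-2})$, then $\inf_{\|a\|_\infty\le C}\mathcal R(a)\ge D!-o_{\mathbb P}(1)$.

The variance of this target is $D^2+D!$, so for large $D$ nearly all of it is missed. Part 1 is also the worst possible case: if $U=V^\star$, every polynomial of degree $D$ lies in $\mathcal S_{Z^\star,D-1}$.

**Overview —** The table gives the width needed for small error, up to factors $d^{o(1)}$. In every row, one step learns all relevant directions.

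| Target | Random features | One giant step |
|---|---|---|
| Degree $D$, $\det\nabla^2P\not\equiv0$ | $d^D$ | $O(1)$ |
| $H(P_0+q_0^k)$, $k\ge2$ | $d^{2k}$ | at least $d^k$ |
| $v^\top Xv'+\det X$ | $d^D$ | $d^{D-1}$ |

## Conclusion

What a giant step makes learnable is described by a cone, of which the learned subspace is only the linear span. In up to four dimensions the two descriptions agree, by the theorem of Gordan and Noether. From five dimensions on, the width actually needed can exceed the width suggested by the subspace by any power of $d$.

We have not treated nonsmooth activations, the exact error at integer $\kappa$, or a number of steps growing with $d$. We also do not know whether the leading component $HP$ can always be fitted at constant width. Lemma 9 proves this for $\ell=3$.

## Appendix A. Gradient descent on the first layer

### A.1 Preliminaries

We use the following facts without comment.

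- Bounds $O_*$ multiply, and are preserved by conditional expectation. A polynomially bounded function of an $O_*(1)$ variable is $O_*(1)$.
- If $w=O_*(\omega)$ is independent of $z$, then $\langle w,z\rangle=O_*(\omega)$.
- If $S,S'=O_*(1)$ and $S-S'=O_*(\omega)$, then $\sigma^{(j)}(S)-\sigma^{(j)}(S')=O_*(\omega)$.
- The average of $n$ conditionally i.i.d. centered vectors of size $O_*(\omega)$ is $O_*(\omega/\sqrt n)$. This is the Marcinkiewicz–Zygmund inequality, whose constants in Euclidean space do not depend on the dimension.

### A.2 Proof of Theorem 1

Put $\beta=d^{(\ell-1)/2}$, so that $\beta\epsilon^{\ell-1}=1$ and $\beta/\sqrt n=O(\epsilon)$. A neuron initialized at $(w,b)$ moves to

$$w^1=w+b\,G(w),\qquad G(w)=\frac\beta n\sum_\nu y^\nu\sigma'(\langle w,z^\nu\rangle)z^\nu .$$

Write $w=u+\sqrt{1-|u|^2}\,\theta$, where $u=\epsilon\xi\in V^\star$ and $\theta$ is a unit vector orthogonal to $V^\star$. The variables $\xi,\theta,b$ are independent, and $\xi=O_*(1)$. Set

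$$\zeta=\langle\theta,z\rangle,\qquad S(u)=\langle u,x\rangle+\sqrt{1-|u|^2}\,\zeta .$$

Separating $G$ into its mean over the batch and a centered part gives

$$G(w)=\beta\big(A(u)+B(u)\theta\big)+N(u,\theta),$$

where $A(u)=\mathbb E[g(x)\sigma'(S(u))x]$ and $B(u)=\mathbb E[g(x)\sigma'(S(u))\zeta]$. These two functions do not depend on $d$ and are smooth for $|u|<1$.

Expand $\sigma'(S(u))$ in powers of $\langle u,x\rangle$. The link $g$ is orthogonal to polynomials of degree below $\ell$, and $\mathbb E[g(x)\langle u,x\rangle^\ell]=\ell!\,P(u)$. Hence, uniformly for $|u|\le1$,

$$A(u)=\mu_\ell\nabla P(u)+O(|u|^\ell),\qquad B(u)=O(|u|^\ell). \tag{4}$$

The noise $N$ is $\beta$ times a centered average. Its component along any unit vector independent of the batch is $O_*(\epsilon)$, and

$$N=O_*\big(\beta\sqrt{d/n}\big)=O_*(1). \tag{5}$$

The bound (5) also holds for each $u$-derivative of $N$, uniformly over deterministic $|u|\le1/2$. Replacing $u=\epsilon\xi$ by $0$ changes each summand by $O_*(\epsilon\sqrt d)$, so $N(u,\theta)-N(0,\theta)=O_*(\epsilon)$. Therefore

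$$\Pi G(w)=\mu_\ell\nabla P(\xi)+O_*(\epsilon), \tag{6}$$

$$w^1=\tilde w^1+O_*(\epsilon),\qquad \tilde w^1:=\mu_\ell b\nabla P(\xi)+\theta+b(I-\Pi)N(0,\theta). \tag{7}$$

Projecting (7) on $V^\star$ proves the theorem. ∎

### A.3 Proof of Theorem 3

We use the usual coupling with mean-field trajectories (as in Mei et al., 2019), started *after* the giant step. Write the later learning rates as $p\eta_t$. Starting from (7), define

$$\tilde f_t(z)=\mathbb E_{\xi,\theta,b}\big[b\,\sigma(\langle\tilde w^t,z\rangle)\big],\qquad \mathcal V_t(w)=\mathbb E_z\big[(f^\star-\tilde f_t)(z)\,\sigma'(\langle w,z\rangle)z\big],$$

$$\tilde w^{t+1}=\tilde w^t+\eta_t b\,\mathcal V_t(\tilde w^t).$$

The first batch is held fixed in these expectations.

**Coupling.** Let $\epsilon'=\epsilon+p^{-1/2}$. We show by induction that $\tilde w_i^t=O_*(1)$ and $w_i^t-\tilde w_i^t=O_*(\epsilon')$. For $t=1$ this is (7).

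Given the first batch, the pairs $(\tilde w_i^t,b_i)$ are i.i.d. within each half of the network. So the output $\hat f_t=\frac1p\sum_i b_i\sigma(\langle w_i^t,\cdot\rangle)$ satisfies $\hat f_t(z)-\tilde f_t(z)=O_*(\epsilon')$ at an independent point $z$.

Bessel's inequality gives $\|\mathbb E[\chi(z)z]\|\le\|\chi\|_{L^2}$ for every $\chi$. Hence $\mathcal V_t(\tilde w_i^t)=O_*(1)$, and the conditional mean of the true update of neuron $i$ is $\eta_tb_i\mathcal V_t(\tilde w_i^t)+O_*(\epsilon')$. The sampling error of that update is $O_*(\sqrt{d/n})=O_*(\epsilon)$, because $\ell\ge2$. This completes the induction.

**Symmetry.** Let $R\in\Gamma$ act as the identity on $V^{\star\perp}$. We have $P\circ R=P$, so $\nabla P(R\xi)=R\nabla P(\xi)$. Since $\xi$ is rotationally invariant, the law of $(\tilde w^1,b)$ given the first batch is $\Gamma$-invariant.

If the law of $(\tilde w^t,b)$ is invariant, then $\tilde f_t\circ R=\tilde f_t$ and $\mathcal V_t(Rw)=R\mathcal V_t(w)$. The next law is then invariant too. Thus every $\mathcal V_t$ commutes with $\Gamma$, and any $R\in\Gamma$ fixing $\nabla P(\xi_i)$ fixes every $\tilde w_i^t$. Take $m_i=\Pi\tilde w_i^T$. ∎

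## Appendix B. Algebra of the gradient cone

### B.1 Proof of formula (1)

The space $\mathcal S_{Z,k}$ is spanned by forms and is stable under differentiation. It is therefore stable under $H$ and $H^{-1}$, and $\mathcal R_k(Z)$ is the sum of the squared $F$-distances from the $g_j$ to $\mathcal S_{Z,k}$.

For forms with $\deg Q=j+\deg q$, we have

$$\big\langle Q,\langle m,\cdot\rangle^jq\big\rangle_F=j!\,(q(\partial)Q)(m). \tag{8}$$

So a form is orthogonal to $\mathcal S_{Z,k}$ exactly when it belongs to $I_{k+1}(Z)$. ∎

### B.2 Proof of Proposition 2

Work in $U$, where the partial derivatives of $P$ are linearly independent. A nonzero form vanishes on $Z^\star$ exactly when these derivatives are algebraically dependent. By the Jacobian criterion, this means $\det\nabla^2(P|_U)\equiv0$. If there is no such form, then $I_1(Z^\star)=I_1(U)$, hence $I_{k+1}(Z^\star)=I_{k+1}(U)$ for all $k$, and (1) applies.

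For $\ell=2$, linear independence of the derivatives means that the Hessian is invertible. For $\dim U\le4$ we use the following result (Gordan and Noether, 1876; see Lossen, 2004).

> *A complex form in at most four variables whose Hessian determinant vanishes identically has linearly dependent first partial derivatives.*

Real polynomials that are linearly dependent over $\mathbb C$ are dependent over $\mathbb R$, so the result applies to $P|_U$.

For $\ell\ge3$ and $r\ge5$, take $P=x_4^{\ell-3}P_0+\sum_{i=6}^rx_i^\ell$. Each partial derivative contains a monomial absent from the others, so $U=\mathbb R^r$. Moreover, $q_0(\nabla P)=0$. ∎

### B.3 The initialization supplies the transverse derivatives

A trained neuron retains a small multiple of its initial position $\xi$. The next lemma shows that this single displacement is as useful as arbitrary displacements off the cone.

**Lemma 8.** The forms of degree $D$ in $\mathcal S_{Z^\star,k}$ are spanned by

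$$\langle\nabla P(u),x\rangle^{D-i}\langle u,x\rangle^i,\qquad u\in\mathbb R^r,\quad 0\le i\le\min(k,D).$$

*Proof.* Let $Q$ be a form of degree $D$ orthogonal to these. By (8) and the binomial theorem, the polynomial $Q(\nabla P(u)+\tau u)$ in $(u,\tau)$ is divisible by $\tau^{k+1}$. So is its gradient in $u$, which equals

$$\big(\nabla^2P(u)+\tau I\big)\,(\nabla Q)(\nabla P(u)+\tau u).$$

For fixed $u$, the matrix $\nabla^2P(u)$ is real and symmetric. Hence $\|(\nabla^2P(u)+\tau I)^{-1}\|\le1/|\tau|$ for all small real $\tau\ne0$. It follows that $(\partial_aQ)(\nabla P(u)+\tau u)$ is divisible by $\tau^k$ for each $a$.

Iterating, and then setting $\tau=0$, shows that all derivatives of $Q$ of order at most $k$ vanish on $Z^\star$. By Appendix B.1, $Q$ is orthogonal to $\mathcal S_{Z^\star,k}$. ∎

### B.4 Cubic leading forms

**Lemma 9.** If $\ell=3$, then $P\in\mathcal S_{Z^\star,0}$.

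*Proof.* Let $Q$ be a cubic form with $Q(\nabla P)=0$. We must show that $\langle Q,P\rangle_F=0$.

We begin with an identity of Gordan and Noether. The field $V=(\nabla Q)(\nabla P)$ satisfies $(\nabla^2P)V=0$. So $\nabla P$, and hence $V$, is constant along the flow of $V$. The flow is therefore $x\mapsto x+\tau V(x)$, with inverse $x\mapsto x-\tau V(x)$. Its Jacobian determinant is an invertible polynomial in $(x,\tau)$, hence equal to $1$. This gives $\operatorname{div}V=0$.

Denote third derivatives by subscripts, and set $M_{ce}=\sum_{a,b}Q_{abc}P_{abe}$. For a complex matrix $Y$, write $Y\cdot P=\sum_{c,e}Y_{ce}x_e\partial_cP$. Direct differentiation gives

$$M\cdot P=\operatorname{div}V=0,\qquad \sum_{a,b,c}Q_{abc}(Y\cdot P)_{abc}=3\operatorname{tr}(YM).$$

We finish as in the proof of Cartan's criterion. The semisimple part $M_s$ of $M$ acts on cubics as the semisimple part of the action of $M$, so $M_s\cdot P=0$. In an eigenbasis of $M_s$, the three eigenvalues attached to each monomial of $P$ therefore sum to zero.

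Let $Y$ have the same eigenspaces as $M_s$ and the conjugate eigenvalues. Then $Y\cdot P=0$, so $0=\operatorname{tr}(YM)=\sum_i|\lambda_i(M)|^2$. Thus $6\langle Q,P\rangle_F=\operatorname{tr}M=0$. ∎

## Appendix C. Learning the second layer

### C.1 Second layers of bounded norm

Write $\hat f_a=\hat f(\cdot\,;W^T,a)$. All our lower bounds use the following criterion.

**Lemma 10.** Let $\mathcal A$ be a random set of second layers. Suppose that for every form $Q\in I_{k+1}(Z)$,

$$\sup_{a\in\mathcal A}\frac{|\langle\hat f_a,HQ\rangle|}{1+\|\hat f_a\|}\xrightarrow{\ \mathbb P\ }0 .$$

Then $\inf_{a\in\mathcal A}\mathcal R(a)\ge\mathcal R_k(Z)-o_{\mathbb P}(1)$.

*Proof.* We may assume $\mathcal R_k(Z)>0$. We may also assume $\|\hat f_a\|\le2\|g\|$, since otherwise $\mathcal R(a)\ge\|g\|^2$. Let $\chi=\sum_{j\le J}H\operatorname{proj}_{I_{k+1}(Z)}g_j$, with $J$ large. Then

$$\|f^\star-\hat f_a\|\ge\frac{\langle f^\star-\hat f_a,\chi\rangle}{\|\chi\|}=\|\chi\|-o_{\mathbb P}(1).$$

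Let $J\to\infty$ and use (1). ∎

For a form $Q$ of degree $D$, Gaussian integration by parts gives

$$\mathbb E\big[HQ(x)\,\sigma(\langle w,z\rangle)\big]=Q(\Pi w)\,\mathbb E\sigma^{(D)}(\langle w,z\rangle). \tag{9}$$

Suppose that $w_i=O_*(1)$ and $\Pi w_i=m_i+O_*(\omega)$, with $m_i\in Z$ and $\omega=O(1)$. For $Q\in I_{k+1}(Z)$, Taylor expansion at $m_i$ gives $Q(\Pi w_i)=O_*(\omega^{k+1})$. By Cauchy–Schwarz, simultaneously for all $a$,

$$|\langle\hat f_a,HQ\rangle|\le\|a\|_2\;O_*(\omega^{k+1}). \tag{10}$$

Taking $k=0$, $\omega=\epsilon$ and $\|a\|_2\le C\sqrt p$ proves **Theorem 4.1**.

### C.2 Arbitrary second layers: proof of Theorem 6.1

We show that large coefficients cannot cancel in $\hat f_a$. Mirror neurons can be nearly equal, so we treat them in pairs. Fix $0<\gamma<k+1-\kappa$ and an integer $J>3\kappa$.

**Pairs.** For $i\le p/2$, put $G_i=G(w_i^0)$. Every network is a sum $\hat f_a=\sum_{i\le p/2}F_i$, where $F_i=F_{b_i,c_i}(\langle w_i^0,z\rangle,\langle G_i,z\rangle)$ for some $c_i\in\mathbb R^2$, and

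$$F_{b,c}(s,t)=c^{(1)}\,\frac{\sigma(s+bt)+\sigma(s-bt)}2+c^{(2)}\,\frac{\sigma(s+bt)-\sigma(s-bt)}{2b}.$$

This extends continuously to $F_{0,c}=c^{(1)}\sigma(s)+c^{(2)}t\sigma'(s)$. Since $\sigma$ is not a polynomial, $F_{b,c}$ is not a polynomial for any $b$ and any $c\neq0$.

Fix a form $Q\in I_{k+1}(Z^\star)$. By (6) and Taylor expansion at $b\mu_\ell\nabla P(\xi_i)$, the polynomial $b\mapsto Q(\Pi w_i^0+b\Pi G_i)$ has coefficients $O_*(\epsilon^{k+1})$. So the quantity (9) at $w=w_i^0+bG_i$, and its derivative in $b$, have supremum $O_*(\epsilon^{k+1})$ over $|b|\le1$. Hence

$$|\langle\hat f_a,HQ\rangle|\le\Big(\sum_i|c_i|^2\Big)^{1/2}O_*\big(\sqrt p\,\epsilon^{k+1}\big). \tag{11}$$

**Geometry outside $V^\star$.** Write $(I-\Pi)G_i=\mu_1\Delta_0+\Delta_i$, where

$$\Delta_i=\frac\beta n\sum_\nu\chi_i^\nu\,(I-\Pi)z^\nu,\qquad \chi_0=y,\qquad\chi_i=y\,\big(\sigma'(\langle w_i^0,z\rangle)-\mu_1\big).$$

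We claim that for distinct $i,j\in[p/2]$, the Gram matrix of $(\theta_i,\theta_j,\Delta_0,\Delta_i,\Delta_j)$ is

$$\operatorname{diag}(1,1,\tau_0^2,\tau_1^2,\tau_1^2)+O_*(\epsilon),\qquad \tau_0^2=\frac{d^\ell}n\|g\|^2,\quad\tau_1^2=\tau_0^2\operatorname{Var}\sigma'(\zeta). \tag{12}$$

First, $\langle\theta_i,\theta_j\rangle=O_*(\epsilon)$. The batch means of the three vectors $\Delta$ are $0$, $\beta B(u_i)\theta_i$ and $\beta B(u_j)\theta_j$. By (4), their components in $\operatorname{span}(\theta_i,\theta_j)$ are therefore $O_*(\epsilon)$.

Next, condition on the initialization and on the projections of the batch onto $V^\star+\operatorname{span}(\theta_i,\theta_j)$. The remaining $d-r-2$ coordinates of the three vectors are i.i.d. centered Gaussian triples. Their covariance is $\beta^2/n$ times the empirical second-moment matrix of $(\chi_0,\chi_i,\chi_j)$.

The pair $(w_i^0,w_j^0)$ is within $O_*(\epsilon)$ of an orthonormal pair orthogonal to $V^\star$. So that matrix equals $\|g\|^2\operatorname{diag}(1,\operatorname{Var}\sigma',\operatorname{Var}\sigma')+O_*(\epsilon)$. Summing over the coordinates proves (12).

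Both $\tau_0$ and $\tau_1$ are of order one, because $n=\Theta(d^\ell)$. Since $p$ is polynomial in $d$, Markov's inequality and a union bound show that, with probability tending to one, all errors in (12) and all $|u_i|$ are at most $d^{-1/3}$, and all $\|G_i\|$ are at most $d^\gamma$. We work on this event.

Let $E=(V^\star+\mathbb R\Delta_0)^\perp$. The projections of $w_i^0$ and $G_i$ on $E$ are $\theta_i+O(d^{-1/3})$ and $\Delta_i+O(d^{-1/3})$. They span a plane $L_i$, and unit vectors in different planes have inner product $O(d^{-1/3})$.

**No cancellation.** Let $\pi$ be the orthogonal projection in $L^2$ onto Hermite degrees at least $J$ in $z_E$, with $z_{E^\perp}$ held fixed. The Hermite tensor of order $t$ of $F_i$ in $z_E$ lies in $L_i^{\otimes t}$. Therefore, for $i\neq j$,

$$|\langle\pi F_i,\pi F_j\rangle|\le Cd^{-J/3}\,\|\pi F_i\|\,\|\pi F_j\|.$$

As $pd^{-J/3}\to0$, we obtain $\|\hat f_a\|^2\ge\frac12\sum_i\|\pi F_i\|^2$.

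Given $z_{E^\perp}$, we can write $F_i=F_{b_i,c_i}(e+K\omega)$ with $\omega\sim\mathcal N(0,I_2)$. Here $K$ lies in a fixed compact set of invertible matrices. The shift $e$ is a centered Gaussian function of $z_{E^\perp}$, and its two coordinates have standard deviations $O(d^{-1/3})$ and at most $d^\gamma$. So $e\in[-1,1]^2$ with probability at least $d^{-\gamma}/C$.

The $L^2(\omega)$-distance from $F_{b,c}(e+K\omega)$ to the polynomials of degree below $J$ is continuous in $(b,c,e,K)$, and is positive for $|c|=1$. By compactness, it is bounded below on the range just described. Hence $\|\pi F_i\|^2\ge d^{-\gamma}|c_i|^2/C$.

Combining this with (11) gives

$$|\langle\hat f_a,HQ\rangle|\le\|\hat f_a\|\;O_{\mathbb P}\big(d^{(\kappa+\gamma-k-1)/2}\big),$$

and Lemma 10 concludes the proof. ∎

### C.3 Constructing a second layer

As in Damian et al. (2022), the coefficient of a neuron will be a function of its initialization. We choose this function to approximate a derivative with respect to the initialization.

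**Lemma 11.** Let $F$ be a random smooth function on the unit ball of $\mathbb R^q$, each of whose derivatives is $O_*(1)$ uniformly over deterministic points. Let $\mathcal D$ be a homogeneous constant-coefficient differential operator of order $s$, evaluated at $0$. For each $M\geq 1$ and $0<h\le1$, there is a deterministic $\psi_h$ supported in the ball of radius $h$ such that

$$|\psi_h|\le C_Mh^{-s-q},\qquad\int\psi_hF=\mathcal DF+O_*(h^M).$$

*Proof.* By the Riesz representation theorem, there is a polynomial $\psi$, restricted to the unit ball, with $\int\psi R=\mathcal DR$ for all polynomials $R$ of degree below $s+M$. Put $\psi_h=h^{-s-q}\psi(\cdot/h)$ and use Taylor's formula with integral remainder. ∎

**Proposition 12.** For each $\varphi\in\mathcal S_{Z^\star,k}$ there is $L\ge1$ with the following property. For all $M\geq 1$ and $0<h\le1$, some second layer depending only on the initialization satisfies

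$$\|a\|_\infty\le C_M\frac{h^{-L}d^{k/2}}{\sqrt p},\qquad \mathbb E\|\hat f_a-\varphi\|^2\le C_M\Big(d^kh^{2M}+\frac{d^kh^{-2L}}p+\frac dn\Big)+o(1).$$

The term $o(1)$ does not depend on $h$ or $p$.

*Proof.* **Differentiating a neuron.** Let $z$ be a test point. Set $\bar Y(u)=\langle A(u),x\rangle+B(u)\zeta$ and $Y(u)=\langle N(u,\theta),z\rangle$. The output of a trained neuron is

$$F(\xi,b)=\sigma\big(S(\epsilon\xi)+b\beta\bar Y(\epsilon\xi)+bY(\epsilon\xi)\big).$$

By (4), $\bar Y$ vanishes to order $\ell-1$ at $0$. Together with (5) and $\beta\epsilon^{\ell-1}=1$, this shows that $F$ satisfies the hypothesis of Lemma 11.

Fix $e\in\mathbb R^r$, $j\ge0$ and $0\le i\le k$, and put $s=(\ell-1)j+i$. Write $[\tau^s]$ for the Taylor coefficient of $\tau^s$, and define

$$\mathcal DF=[\tau^s]\,\partial_b^jF(\tau e,0).$$

We have $\partial_b^jF(\xi,0)=\beta^j\big\{\sigma^{(j)}(S)(\bar Y+Y/\beta)^j\big\}(\epsilon\xi)$ and $\beta^j\epsilon^s=\epsilon^i$. By (5),

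$$\epsilon^{-i}\mathcal DF=\Xi(x,\zeta)+O_*\big(\sqrt{d/n}\big),\qquad \Xi:=[\tau^s]\,\sigma^{(j)}(S(\tau e))\,\bar Y(\tau e)^j. \tag{13}$$

Here $\Xi$ does not depend on $d$. It is a polynomial in $x$ whose coefficients are polynomially bounded functions of $\zeta$.

For any such coefficient $\chi$, and an independent copy $\theta'$ of $\theta$, the Hermite expansion of $\chi$ gives

$$\operatorname{Var}_z\big(\mathbb E_\theta\chi(\langle\theta,z\rangle)\big)\le\mathbb E|\langle\theta,\theta'\rangle|\,\operatorname{Var}\chi(\zeta)\to0 .$$

So $\mathbb E_\theta\Xi$ converges in $L^2$ to the polynomial $\Psi_{j,i,e}(x):=\mathbb E_\zeta\Xi(x,\zeta)$.

**The polynomials obtained.** As Taylor series in $\tau$,

$$\sigma^{(j)}(S(\tau e))=\sum_{i'\geq 0}\frac{\tau^{i'}\langle e,x\rangle^{i'}}{i'!}\,\sigma^{(j+i')}\big(\sqrt{1-\tau^2|e|^2}\,\zeta\big),$$

$$\bar Y(\tau e)=\tau^{\ell-1}\big(\mu_\ell\langle\nabla P(e),x\rangle+\tau Y_1\big),$$

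where $Y_1$ is affine in $x$. A term with index $i'$ and with $j'$ factors $Y_1$ contributes to $\Xi$ only if $i'+j'\le i$. Such a term is $\langle\nabla P(e),x\rangle^{j-j'}$ times a polynomial in $x$ of degree at most $i'+j'$. It therefore lies in $\mathcal S_{Z^\star,k}$ and has degree at most $j+i'$. Isolating the term $i'=i$ gives

$$\Psi_{j,i,e}=\frac{\mu_{j+i}\,\mu_\ell^j}{i!}\langle\nabla P(e),x\rangle^j\langle e,x\rangle^i+\big(\text{an element of }\mathcal S_{Z^\star,k}\text{ of degree}<j+i\big).$$

By Lemma 8 and induction on the degree, the $\Psi_{j,i,e}$ span $\mathcal S_{Z^\star,k}$. By linearity, it suffices to treat $\varphi=\Psi_{j,i,e}$.

**Sampling.** The density $\varrho$ of $(\xi,b)$ is bounded below on the unit ball, uniformly for large $d$. Take $\psi_h$ from Lemma 11, and set $c=\epsilon^{-i}\psi_h/\varrho$. Then $|c|\le C_Mh^{-L}d^{k/2}$ with $L=s+j+r+1$.

Put $a_t=2c(\xi_t,b_t)/\sqrt p$ for $t\le p/2$, and $a_t=0$ otherwise. Given the batch and $z$, the value $\hat f_a(z)$ is an average of $p/2$ i.i.d. terms, and its expected conditional variance is $O(\|c\|_\infty^2/p)$. By (13), its conditional mean is

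$$\epsilon^{-i}\,\mathbb E_\theta\!\int\psi_hF=\mathbb E_\theta\Xi+O_*\big(\sqrt{d/n}+d^{k/2}h^M\big).$$

This proves the proposition. ∎

To prove **Theorem 4.2**, take $k=0$ and $M=1$. Choose $\varphi$ nearly optimal, then $h$ a small constant, and then $p_0$ large. The assumption $\ell\ge2$ enters only through $d/n\to0$. For $\ell=1$, that term is at most $1/\alpha$.

### C.4 Ridge regression

**Proof of Theorem 6.3.** Put $\gamma=(\kappa-k)/3$, so that $\lambda=d^{-k-2\gamma}$ and $\Lambda:=2n_2\lambda=\Omega(d^\gamma)$. Fix $\varphi\in\mathcal S_{Z^\star,k}$. Proposition 12, with $h=d^{-\gamma/(2L)}$ and $M$ large, gives a second layer $a$ with

$$\|a\|^2=O(d^{k+\gamma}),\qquad\mathbb E\mathcal R(a)\to\|g-\varphi\|^2 .$$

We use a leave-one-out argument, as in Mourtada and Rosasco (2022). Add a test point $z^0$ to the second batch, and let $\phi_\nu=\sigma(W^1z^\nu)/\sqrt p$. Let $\rho_0,\dots,\rho_{n_2}$ be the residuals of the minimizer of $\sum_{\nu\ge0}(y^\nu-\langle a',\phi_\nu\rangle)^2+\Lambda\|a'\|^2$ over $a'$. Exchangeability and comparison with $a$ give

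$$\mathbb E\rho_0^2\le\mathbb E\mathcal R(a)+2\lambda\,\mathbb E\|a\|^2=\|g-\varphi\|^2+o(1).$$

By the Sherman–Morrison formula, the residual of $\hat a_\lambda$ at $z^0$ is at most $|\rho_0|(1+\|\phi_0\|^2/\Lambda)$ in absolute value. On the event $\|\phi_0\|^2\le d^{\gamma/2}$, the last factor is $1+o(1)$.

Since $\phi_0=O_*(1)$, the complementary event has probability smaller than any power of $1/d$. Comparison with $a'=0$ gives $\rho_0=O_*(\sqrt{n_2})$, so $|\rho_0|\|\phi_0\|^2/\Lambda=O_*(1/\lambda)$. This extra term is therefore negligible on the complementary event.

Hence $\mathbb E\mathcal R(\hat a_\lambda)\le\|g-\varphi\|^2+o(1)$. Take the infimum over $\varphi$. ∎

**Proof of Theorem 6.2.** Choose $\gamma>0$ with $\kappa+3\gamma<k+1$. If $p\le d^{\kappa+3\gamma}$, part 1 applies. We may thus assume $p>d^{\kappa+3\gamma}$ and $n_2=O(d^\kappa)$.

Let $\phi(w,b)\in\mathbb R^{n_2}$ list the values $\sigma(\langle w+bG(w),z^\nu\rangle)$ on the second batch. With both batches fixed, define

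$$K=\frac1p\sum_i\phi(w_i^0,b_i)\phi(w_i^0,b_i)^\top,\qquad \bar K=\mathbb E_{w,b}\,\phi\phi^\top,\qquad K^0=\mathbb E_w\,\phi(w,0)\phi(w,0)^\top .$$

We bound their least eigenvalues in turn, each with probability tending to one.

*The initial kernel.* Choose $J>3\kappa$ with $\mu_J\neq0$. Project the functions $w\mapsto\sigma(\langle w,z^\nu\rangle)$ onto the spherical harmonics of degree $J$. The matrix $K^0$ dominates the Gram matrix of these projections.

Uniformly in $\nu$, we have $\|z^\nu\|/\sqrt d\to1$. So the squared norms of the projections tend to $\mu_J^2/J!$, by the convergence of Gegenbauer coefficients to Hermite coefficients (Ghorbani et al., 2021).

If $t$ is the cosine between two inputs, the cosine between their projections is, up to sign, the normalized Gegenbauer polynomial $\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega)^J$. Here $\omega$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. All pairs satisfy $|t|\le d^{-1/3}$, so this cosine is $O(d^{-J/3})$. Diagonal dominance gives $K^0\succeq cI$.

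*The trained kernel.* Apply Lemma 11 in the variable $b$, with $s=0$, $h=d^{-\gamma}$ and $2M\gamma>\kappa$. It gives

$$\phi(w,0)=\int\psi_h(b)\,\phi(w,b)\,db+O_*(\sqrt{n_2}\,h^M),\qquad\int\psi_h^2\le C/h .$$

By Cauchy–Schwarz, $K^0\preceq Cd^\gamma\bar K+o_{\mathbb P}(1)I$. Hence $\bar K\succeq cd^{-\gamma}I$.

*Finite width.* Keep only the terms of $K$ with $i\le p/2$ and $\|\phi\|^2\le n_2d^\gamma$. Since $\phi=O_*(\sqrt{n_2})$, the truncation changes $\bar K$ by $o_{\mathbb P}(d^{-\gamma})$.

The matrix Chernoff bound (Tropp, 2012) states that independent $n_2\times n_2$ matrices $0\preceq X_i\preceq BI$, with $\mu=\lambda_{\min}(\sum\mathbb EX_i)$, satisfy

$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum X_i\big)\le\mu/2\Big)\le n_2\,e^{-\mu/(8B)} .$$

Here $\mu\geq cpd^{-\gamma}$ and $B=n_2d^\gamma$, so $\mu/B\ge cd^\gamma$. Thus $K\succeq cd^{-\gamma}I$.

Let $\mathbf y$ be the label vector of the second batch. Simultaneously for all $\lambda\ge0$,

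$$\|\hat a_\lambda\|^2=\mathbf y^\top K(K+2n_2\lambda I)^{-2}\mathbf y\le\frac{\|\mathbf y\|^2}{\lambda_{\min}(K)}=O_{\mathbb P}(d^{\kappa+\gamma})=o_{\mathbb P}(d^{k+1}).$$

Now apply (10) with $\omega=\epsilon$, followed by Lemma 10. ∎

The final assertion of Theorem 6 follows from parts 2 and 3, since the risk is nonnegative.

### C.5 Proofs of the corollaries

**Corollary 5.** The first equivalence follows from Theorem 4 and $\mathcal R_0(Z^\star)\ge\mathcal R_0(U)$.

If the Hessian determinant is not identically zero, Proposition 2 gives equality. Otherwise, take a nonzero form $Q$ on $U$ vanishing on $Z^\star$. After multiplying by a monomial, we may assume $\deg Q>\ell$. Then $g=H(P+Q)$ has $\mathcal R_0(U)=0$ and $\mathcal R_0(Z^\star)\ge\|Q\|_F^2$.

A polynomial target of degree at most three either has $\ell=2$, or equals $HP$ with $P$ cubic. Proposition 2 and Lemma 9 cover these two cases.

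The target (3) is $H(P_0+x_4x_5q_0)$. By (1) and Lemma 9, $\mathcal R_0(Z^\star)=\|x_4x_5q_0\|_F^2=3$. ∎

**Corollary 7.** Both summands are multilinear, so $P=v^\top Xv'$, $g_D=\det X$ and $\|g_D\|_F^2=D!$. The coordinates of

$$\nabla P=(Xv',\ X^\top v,\ vv'^\top)$$

are linearly independent polynomials, so $U=V^\star$.

The derivatives of order $j$ of the determinant are zero or signed minors of size $D-j$. The matrix block has rank at most one on $Z^\star$, so $\det\in I_{D-1}(Z^\star)$. By (1) and Lemma 9, $\mathcal R_k(Z^\star)=D!$ for $k\le D-2$. Since $Z^\star$ spans $V^\star$, we also have $g\in\mathcal S_{Z^\star,D-1}$. This proves part 1.

For part 2, note that $\Gamma$ contains the maps $(v,v',X)\mapsto(Rv,v',RX)$ with $R\in SO(D)$. Choose a plane $L$ containing $v$ and $Xv'$. Every rotation that is the identity on $L$ fixes $\nabla P(v,v',X)$. As $D-2\ge2$, a matrix fixed by all these rotations has its columns in $L$.

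The matrix block therefore has rank at most two on $\widehat Z$, and $\det\in I_{D-2}(\widehat Z)$. By Theorem 3 and (10), every form $Q\in I_{D-2}(\widehat Z)$ satisfies

$$\sup_{\|a\|_\infty\le C}|\langle\hat f_a,HQ\rangle|=O_*\big(\sqrt p\,(d^{-1/2}+p^{-1/2})^{D-2}\big)=o_{\mathbb P}(1).$$

Lemma 10 gives the lower bound $\mathcal R_{D-3}(\widehat Z)\ge D!$. ∎
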